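\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{Axiomatic characterizations of the flow network method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent The flow network method ranks a team above another one when, in the network of the results, the maximum flow from the first to the second exceeds the one in the opposite direction. We consider competitions with any finite number of teams and study support methods. These compare two teams through a monotone measure of the support that the results give to each of them, which disregards the team's own losses and its rival's wins. We prove that a support method which is quasi-acyclic, faithful, continuous and consistent across separate pools is either a points system or the flow network method. We also prove that a quasi-acyclic and bridge independent support method, whose verdicts can always be overturned by further matches, must be given by a minimum cut formula. Among such methods, the flow network method is the only one which counts the wins on balanced competitions, and the Schulze network method is the only continuous one satisfying the Smith condition on them.
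\end{abstract}

\noindent \textbf{Keywords:} Network, maximum flow, minimum cut, ranking problem, axiomatic characterization, Borda method, Schulze method.

\section{Introduction}

The league phase of the UEFA Champions League involves 36 clubs, each of which meets only eight of the others. A single table is nevertheless drawn up by adding points, so that a win over the strongest club is worth as much as a win over the weakest one. Supporters who dislike the table usually argue in a different way: their club beat a team which in turn beat the rival. It is natural to ask which arguments of that kind can be turned into a coherent ranking method.

\vspace{3mm}

Assume that matches cannot end in a tie and consider the competition
\[
\begin{array}{|c||c|c||c|}
\hline
\textsc{a} & 0 & 1 &\textsc{b}\\ \hline
\textsc{a} & 2 & 0 &\textsc{c}\\ \hline
\textsc{b} & 0 & 2 &\textsc{c}\\ \hline
\textsc{b} & 5 & 0 &\textsc{d}\\ \hline
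\end{array}
\]
where each row reports how many times each of two teams beat the other. Suppose that $\textsc{a}$ and $\textsc{b}$ plead their cases before a referee. Team $\textsc{a}$ submits the second and third rows, while $\textsc{b}$ submits the first and fourth. A referee who counts wins decides for $\textsc{b}$, by six to two. A referee who counts chains of wins from one team to the other, using no match twice, decides for $\textsc{a}$, by two to one. The second referee is applying the {\it flow network method}, introduced by Gvozdik (1987) and Belkin and Gvozdik (1989) and thoroughly studied by Bubboloni and Gori (2018). That method never produces a cycle of strict verdicts, and it reduces to counting the wins when all pairs of teams meet equally often.

Many other referees can be imagined. One may discount long chains, let a match serve in several chains, look only at the strongest chain, or mix chains with points. All of them measure the support for $x$ against $y$ by a number which cannot decrease when more matches are available, and to which the losses of $x$ and the wins of $y$ contribute nothing. We call the resulting procedures {\it support methods}. They are defined in Section \ref{sec-support}, with no reference to paths, flows or cuts, and they include the Borda, dual Borda, Copeland, minimax, Schulze and flow network methods. Our purpose is to show that the flow network method has a unique position in that class.

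The main result is Theorem \ref{main}. It concerns the support methods which have no strict cycles, rank the winner of a single match above the loser, and satisfy two conditions modelled on those of Young (1975). The first says that a verdict on two teams reached in two pools having no other team in common survives when the pools are put together. The second is a continuity condition. We prove that these methods are exactly the flow network method and the {\it points methods}, which award $\lambda\in[0,1]$ points for a win and deduct $1-\lambda$ points for a loss. Under those requirements, then, the flow network method is the only one which takes any account of who the opponents were. Corollary \ref{ordinal} restates the result in terms of verdicts alone, with no numerical measure of support among its assumptions.

We also describe what happens without the two conditions of Young's type. Consider the support methods whose verdicts can always be overturned by further matches, and which are {\it bridge independent}, that is, unaffected by a side competition sharing a single team with the main one. Theorem \ref{classification} says that such a method has no strict cycles if and only if it is a {\it cut method}: the support for $x$ against $y$ is the least weight of a cut from $x$ to $y$, for some monotone way of weighing cuts. In this family, agreement with the Borda method on balanced competitions singles out the flow network method (Theorem \ref{borda}). Continuity and the form of the Condorcet principle due to Smith (1973) single out the Schulze network method (Theorem \ref{smith}).

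\vspace{3mm}

Several ranking methods for networks have been characterized. We mention the Copeland method (Bouyssou, 1992), the fair-bets method (Slutzki and Volij, 2005) and the Borda method (van den Brink and Gilles, 2009). Bubboloni and Gori (2022) show that neutrality, cancellation and consistency for arbitrary sums of networks leave only the net-outdegree solution, its opposite and the trivial solution. We require consistency only for networks sharing just the two teams being compared, and that leaves room for flows. Bridge independence and agreement with the wins on balanced competitions come from Gonz\'alez-D\'iaz et al. (2014).\footnote{They speak of bridge player independence and score consistency.} In voting theory, Ding et al. (2022) characterize Split Cycle, and Holliday and Kelley (2021) study rules in which a verdict results from comparing two numerical indices. As far as we know, no characterization of the flow network method has been given.

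The closest starting point for our proofs is an observation of Bubboloni and Gori (2018), based on Schulze (2011): a function satisfying the inequality of Gomory and Hu (1961) induces a quasi-transitive relation. The same inequality, in its ultrametric form, is among the hypotheses from which Carlsson et al. (2013) characterize directed single linkage clustering. Here it is a conclusion. We derive it from the absence of strict cycles (Theorem \ref{gh}), and then show that it leads to a minimum cut formula.

Two restrictions should be kept in mind. Our methods are defined for all finite sets of teams and the proofs introduce auxiliary teams, so nothing is claimed for a fixed set of teams. Moreover, being a support method is a substantial assumption. It excludes, for instance, the least squares method (Section \ref{sec-indep}).

\section{Networks}

Fix a countably infinite set of potential teams. A {\it network} is a pair $N=(V,c)$, where $V$ is a finite set of teams, also called vertices, and $c$ assigns a capacity $c(x,y)\in\mathbb{N}_0$ to every arc, that is, to every ordered pair of distinct vertices. We read $c(x,y)$ as the number of wins of $x$ over $y$. An arc is {\it positive} if its capacity is positive, and {\it deleting} an arc means setting its capacity to $0$. The total numbers of wins and losses of $x$ are $o^N(x)$ and $i^N(x)$. Superscripts are dropped when the network is clear. The network is {\it $k$-balanced} if $c(x,y)+c(y,x)=k$ for all distinct $x,y\in V$, and {\it balanced} if that holds for some $k$.

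Capacities are extended by $0$ outside $V$. We set $N+N'=(V\cup V',c+c')$ and $mN=(V,mc)$. We write $N\le N'$, and call $N$ a subnetwork of $N'$, if $V\subseteq V'$ and $c\le c'$. The network $N^r$ is obtained by reversing all the arcs, and $N-v$ by removing the vertex $v$. The sum of all the capacities is $|N|$ and the largest one is $\max N$, both being $0$ if there are no arcs. The network $E_{xy}$ consists of $x$, $y$ and a single win of $x$ over $y$. A network $P$ is {\it attached} to $N$ at $v$ if $v$ is their only common vertex.

A {\it cut} from $x$ to $y$ is a set $S\subseteq V$ with $x\in S$ and $y\notin S$. We denote by $\partial S$ the network formed by the positive arcs from $S$ to $V\setminus S$ and by their endpoints. It is a {\it one-way network}, meaning that each of its vertices has wins or losses but not both. The vertices of a one-way network having wins are its {\it tails} and the others are its {\it heads}. The empty network is one-way.

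Let $\varphi_{xy}$ be the maximum flow value from $x$ to $y$. Let $s_{xy}$ be the largest $j\in\mathbb{N}_0$ such that some path from $x$ to $y$ has all its capacities at least $j$. Then
\begin{equation}\label{mincut}
\varphi_{xy}=\min_S|\partial S|,\qquad s_{xy}=\min_S\,(\max\partial S),
\end{equation}
where $S$ ranges over the cuts from $x$ to $y$. The first equality is the Maxflow-Mincut Theorem. The second holds because every path crosses every cut, and the vertices reachable from $x$ through arcs of capacity greater than $s_{xy}$ form a cut. We will use the following fact, proved in Bubboloni and Gori (2018, Section 6.1).

\begin{proposition}\label{known-bal}
If $N$ is balanced, then $\varphi_{xy}-\varphi_{yx}=o(x)-o(y)$ for all distinct $x,y\in V$.
\end{proposition}

A {\it duel} is a triple $A=(N,x,y)$, where $x$ and $y$ are distinct vertices of $N$, called its {\it source} and {\it sink}, or its {\it terminals}. Isomorphic duels are identified. A {\it copy} of $A$ from $u$ to $v$ has source $u$, sink $v$ and otherwise new vertices. The duel is {\it reduced} if its source has no losses and its sink has no wins. Deleting the arcs which enter $x$ or leave $y$ gives a reduced duel $A^\circ$. We set $A^*=(N,y,x)$, $mA=(mN,x,y)$, $E=(E_{xy},x,y)$ and $O=0E$.

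The {\it parallel composition} $A\oplus B$ is the sum of a copy of $A$ and a copy of $B$ with the same source and the same sink, and $A^{\oplus k}$ is the parallel composition of $k$ copies of $A$. The {\it series composition} $A\cdot B$ is the duel from $u$ to $w$ formed by a copy of $A$ from $u$ to $v$ and a copy of $B$ from $v$ to $w$. We call $v$ its {\it junction}. Note that the network of $A\oplus A^*$ has an automorphism $v\mapsto\bar v$ which exchanges the two terminals and the two copies of $A$.

\section{Network methods}

A {\it network method} associates with every network $N$ a complete relation $\succeq_N$ on its vertices, whose strict part is denoted by $\succ_N$. For distinct $x$ and $y$, the {\it flow network method} $\mathfrak{F}$ sets $x\succeq_N y$ if $\varphi_{xy}\ge\varphi_{yx}$, and the {\it Schulze network method} $\mathfrak{S}$ does so if $s_{xy}\ge s_{yx}$. For a real $\lambda\in[0,1]$, the {\it points method} $\mathfrak{P}_\lambda$ ranks the teams by $\lambda o(x)-(1-\lambda)i(x)$. The values $1$, $0$ and $\frac12$ of $\lambda$ give the Borda, the dual Borda and the Copeland methods.

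We say that a network method is
\begin{itemize}
\item {\it quasi-acyclic} if $\succ_N$ never has a cycle, and {\it quasi-transitive} if $\succ_N$ is always transitive;
\item {\it neutral} if it commutes with isomorphisms of networks;
\item {\it monotonic} if $x\succeq_N y$ is preserved when matches lost by $x$ or won by $y$ are removed;
\item {\it faithful} if $x\succ_{E_{xy}}y$ for all distinct $x,y$;
\item {\it revisable} if, for every duel $(N,x,y)$, there is $N'\ge N$ with $y\succ_{N'}x$;
\item {\it bridge independent} if $\succeq_{N+P}$ and $\succeq_N$ agree on the vertices of $N$ whenever $P$ is attached to $N$;
\item {\it pool consistent} if, whenever $x$ and $y$ are the only common vertices of $N$ and $N'$, the relations $x\succeq_N y$ and $x\succeq_{N'}y$ imply $x\succeq_{N+N'}y$, strictly if one of them is strict;
\item {\it continuous} if, for $N$ and $N'$ as in the previous item, $x\succ_N y$ implies $x\succ_{mN+N'}y$ for all sufficiently large $m$.
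\end{itemize}
Quasi-acyclicity is exactly what is needed for the teams to admit a linear ranking which respects all the strict verdicts.

A real function $\vartheta$ on the arcs of a network satisfies the {\it Gomory-Hu condition} if
\begin{equation}\label{GH}
\vartheta(x,z)\ge\min\{\vartheta(x,y),\vartheta(y,z)\}\quad\mbox{for all distinct }x,y,z.
\end{equation}
The next fact is in Bubboloni and Gori (2018, Section 5) and goes back to Schulze (2011).

\begin{proposition}\label{known-qt}
If $\vartheta$ satisfies \eqref{GH}, then the relation $\{(x,y):\vartheta(x,y)>\vartheta(y,x)\}$ is transitive.
\end{proposition}

\section{Support methods}\label{sec-support}

A {\it support index} assigns to every duel $A=(N,x,y)$ a real number $\vartheta(A)=\vartheta^N(x,y)$ in such a way that:
\begin{itemize}
\item[(S1)] isomorphic duels have the same value;
\item[(S2)] $N\le N'$ implies $\vartheta^N(x,y)\le\vartheta^{N'}(x,y)$;
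\item[(S3)] $\vartheta^N(x,y)$ does not depend on the capacities of the arcs entering $x$ or leaving $y$;
\item[(S4)] $\vartheta^{N+P}(x,y)=\vartheta^N(x,y)$ if $P$ and $N$ have no common vertex.
\end{itemize}
The method {\it induced} by $\vartheta$ sets $x\succeq_N y$ if $x=y$ or $\vartheta^N(x,y)\ge\vartheta^N(y,x)$. A {\it support method} is a method induced by some support index. The indices $\varphi_{xy}$, $s_{xy}$ and $\lambda o(x)+(1-\lambda)i(y)$ induce $\mathfrak{F}$, $\mathfrak{S}$ and $\mathfrak{P}_\lambda$, while $\max_z c(z,y)$ induces the minimax method. Further support indices are the number of paths from $x$ to $y$, with any nonnegative weights depending on length, and the probability that such a path survives when matches are annulled independently with a fixed probability.

We call $\vartheta$ {\it local} if $\vartheta^{N+P}(x,y)=\vartheta^N(x,y)$ whenever $P$ is attached to $N$, and {\it weakly local} if that holds whenever $P$ is attached at $x$ or at $y$.

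The {\it dual} of $\vartheta$ is the support index $(N,x,y)\mapsto\vartheta(N^r,y,x)$. The relation it induces on $N$ is the reversal of the one induced by $\vartheta$ on $N^r$. Hence duality preserves quasi-acyclicity, as well as weak locality and the set of values of the index.

\begin{lemma}\label{reveal}
Let $\vartheta$ be a support index and $B$ be reduced. Then $\vartheta(A\oplus B^*)=\vartheta(A)$ for every duel $A$. If $A$ is reduced too, then the source of $A\oplus B^*$ is at least as good as its sink if and only if $\vartheta(A)\ge\vartheta(B)$.
\end{lemma}

\begin{proof}
Every positive arc of the copy of $B$ which touches a terminal enters the source or leaves the sink of $A\oplus B^*$. Thus the first claim follows from (S3) and (S4). The second follows since $(A\oplus B^*)^*=B\oplus A^*$.
\end{proof}

That allows us to translate properties of a method into properties of its index.

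\begin{lemma}\label{translate}
Let $\mathfrak{M}$ be induced by the support index $\vartheta$ and let $A,B,C,D$ be duels.
\begin{itemize}
\item[(i)] If $\mathfrak{M}$ is revisable, then $\vartheta$ has no maximum value.
\item[(ii)] $\mathfrak{M}$ is bridge independent if and only if $\vartheta$ is local.
\item[(iii)] If $\mathfrak{M}$ is pool consistent, then $\vartheta(A)\ge\vartheta(B)$ and $\vartheta(C)\ge\vartheta(D)$ imply $\vartheta(A\oplus C)\ge\vartheta(B\oplus D)$, strictly if one of them is strict. If $\mathfrak{M}$ is also faithful, then $\vartheta(A\oplus E)>\vartheta(A)$.
\item[(iv)] If $\mathfrak{M}$ is continuous and $\vartheta(A)>\vartheta(B)$, then $\vartheta(mA)>\vartheta(mB\oplus C)$ for all large $m$.
\end{itemize}
\end{lemma}

\begin{proof}
$(i)$ If $N'\ge N$ and $y\succ_{N'}x$, then $\vartheta^{N'}(y,x)>\vartheta^{N'}(x,y)\ge\vartheta^N(x,y)$.

$(ii)$ Locality clearly gives bridge independence. Conversely, let $P$ be attached to $N$ and put $B=(N,x,y)^\circ$ and $A=(N+P,x,y)^\circ$. The terminals are tied in $B\oplus B^*$. Since $A\oplus B^*$ arises from it by attaching a network, they are tied there too. By Lemma \ref{reveal}, $\vartheta(A)=\vartheta(B)$.

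$(iii)$, $(iv)$ Reduction commutes with $\oplus$ and with multiplication by $m$, so we may assume that all the duels are reduced. Then apply Lemma \ref{reveal} and the identities
\[
(A\oplus B^*)\oplus(C\oplus D^*)=(A\oplus C)\oplus(B\oplus D)^*,\qquad m(A\oplus B^*)\oplus C^*=mA\oplus(mB\oplus C)^*.
\]
Faithfulness means $\vartheta(E)>\vartheta(O)$, which gives the last claim in $(iii)$.
\end{proof}

For pool consistent methods, the existence of an index can be expressed through the hearing described in the introduction. Call a neutral method {\it adversarial} if, for every duel $(N,x,y)$, we have $x\succeq_N y$ exactly when there is $P\le N$ such that, for every $Q\le N$, the source is at least as good as the sink in $(P,x,y)\oplus(Q,x,y)$. Here $P$ and $Q$ contain $x$ and $y$. In words, each team submits the matches of its choice, the two selections are treated as separate pools, and the outcome of that game is the verdict on the whole competition.

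\begin{proposition}\label{hearing}
A pool consistent network method is a support method if and only if it is neutral, monotonic and adversarial.
\end{proposition}

\begin{proof}
A support method is neutral and monotonic by (S1)--(S3). If $x\succeq_N y$, let $(P,x,y)=(N,x,y)^\circ$. For every $Q\le N$, in $(P,x,y)\oplus(Q,x,y)$ the support for $x$ is at least $\vartheta^N(x,y)$, while by Lemma \ref{reveal} the support for $y$ is $\vartheta^Q(y,x)\le\vartheta^N(y,x)$. If instead $y\succ_N x$, the same argument shows that the choice $(Q,y,x)=(N,y,x)^\circ$ makes $y$ win strictly against every $P$. So the method is adversarial.

Conversely, write $A\trianglerighteq B$ if the source is at least as good as the sink in $A\oplus B^*$. That relation is complete and, by neutrality, the terminals of $B\oplus B^*$ are tied. Pool consistency and
\[
(A\oplus B^*)\oplus(B\oplus C^*)=(A\oplus C^*)\oplus(B\oplus B^*)
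\]
then show that $\trianglerighteq$ is transitive. As there are countably many duels, $\trianglerighteq$ is represented by a real function $d$. Define $\vartheta^N(x,y)=\max_{P\le N}d(P,x,y)$. Conditions (S1) and (S2) are clear. Monotonicity, applied to $B\oplus B^*$, gives $d(B^\circ)\ge d(B)$ for every $B$. Hence $\vartheta(A^\circ)=\vartheta(A)$, which is (S3). Adding a disjoint network amounts to composing in parallel with a duel whose terminals are isolated, and therefore tied. That does not change $d$, so (S4) holds. Finally, being adversarial says precisely that $x\succeq_N y$ if and only if $\vartheta^N(x,y)\ge\vartheta^N(y,x)$.
\end{proof}

\section{Quasi-acyclicity and the Gomory-Hu condition}

In this section we prove a converse of Proposition \ref{known-qt}. Each step of the proof builds a symmetric network in which a violation of the claim produces a strict cycle of length four.

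\begin{lemma}\label{series}
Let $\vartheta$ be a weakly local support index which has no maximum value and induces a quasi-acyclic method. Then $\vartheta(A\cdot B)\le\min\{\vartheta(A),\vartheta(B)\}$ for all duels $A$ and $B$.
\end{lemma}

\begin{proof}
By duality, it is enough to derive a contradiction from the existence of duels $K$ and $A$ with $\vartheta(K\cdot A)>\vartheta(A)$. Obtain $A_1$ from $A$ by deleting the arcs leaving the sink, and $A_2$ from $A$ by deleting the arcs entering the source. By (S3), for every duel $L$,
\[
\vartheta(A_1)=\vartheta(A_2)=\vartheta(A),\qquad\vartheta(K\cdot A_1)=\vartheta(K\cdot A),\qquad\vartheta(A_2\cdot L)=\vartheta(A\cdot L).
\]

We first find $L$ with $\vartheta(A\cdot L)>\vartheta(A)$. Choose a reduced duel $J$ with $\vartheta(J)>\vartheta(K)$. Start from $A_1\oplus A_1^*$, with terminals $p$ and $q$. Add a new vertex $b$, a copy of $K$ from $b$ to $p$ and a copy of $J$ from $p$ to $b$. Do the same at $q$ with a new vertex $\bar b$, and call $M$ the resulting network. By weak locality, Lemma \ref{reveal} and (S2),
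\[
\vartheta^M(b,p)=\vartheta(K)<\vartheta(J)\le\vartheta^M(p,b).
\]
If $b\succ_M q$, symmetry would give the cycle $p\succ_M b\succ_M q\succ_M\bar b\succ_M p$. Thus
\[
\vartheta^M(q,b)\ge\vartheta^M(b,q)\ge\vartheta(K\cdot A_1)>\vartheta(A).
\]
In computing $\vartheta^M(q,b)$ we may remove the network attached at $q$. We may also delete the arcs entering $q$ in the copy of $A_1$ from $p$ to $q$, after which that copy no longer touches $q$. What remains has the form $A_1\cdot L$, with junction $p$. By (S2), $\vartheta(A\cdot L)\ge\vartheta(A_1\cdot L)>\vartheta(A)$.

Let now $C=(A_1\cdot A_2)\oplus K\oplus L$, with source $p$ and sink $q$, and let $u$ be the junction of $A_1\cdot A_2$. Let $M'$ be the network of $C\oplus C^*$. Once the arcs leaving $u$ are deleted, $M'$ consists of the copy of $A_1$ from $p$ to $u$ and of a network attached to it at $p$. So $\vartheta^{M'}(p,u)=\vartheta(A)$. Deleting instead the arcs entering $u$, we get $\vartheta^{M'}(u,q)=\vartheta(A)$. On the other hand, $M'$ contains copies of $K$ and $L$ from $q$ to $p$, so that
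\[
\vartheta^{M'}(q,u)\ge\vartheta(K\cdot A_1)>\vartheta(A),\qquad\vartheta^{M'}(u,p)\ge\vartheta(A_2\cdot L)>\vartheta(A).
\]
By symmetry, we obtain in $M'$ the cycle $q\succ u\succ p\succ\bar u\succ q$, a contradiction.
\end{proof}

\begin{theorem}\label{gh}
Let $\vartheta$ be a weakly local support index which has no maximum value and induces a quasi-acyclic method. Then $\vartheta$ satisfies the Gomory-Hu condition on every network.
\end{theorem}

\begin{proof}
Let $A=(N,x,z)$ and $t=\vartheta(A)$. Suppose that $\vartheta^N(x,y)>t$ and $\vartheta^N(y,z)>t$ for a third vertex $y$.

Assume first that $A$ is reduced, and let $M$ be the network of $A\oplus A^*$. Deleting the arcs leaving $x$ turns $(M,y,x)$ into $(N-x,y,z)\cdot A$. Deleting the arcs entering $z$ turns $(M,z,y)$ into $A\cdot(N-z,x,y)$. By (S3) and Lemma \ref{series}, both $\vartheta^M(y,x)$ and $\vartheta^M(z,y)$ are at most $t$. By (S2) and symmetry, $M$ has the cycle $x\succ y\succ z\succ\bar y\succ x$, a contradiction. So \eqref{GH} holds whenever $(N,x,z)$ is reduced. Applying that to the junction of a series composition, we get
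\begin{equation}\label{lower}
\vartheta(B\cdot C)\ge\min\{\vartheta(B),\vartheta(C)\}\quad\mbox{for reduced $B$ and $C$}.
\end{equation}

In general, choose a reduced duel $K$ with $\vartheta(K)>t$ and let $(N',x',z')=K\cdot A\cdot K$. That duel is reduced and, by Lemma \ref{series}, its value is at most $t$. But $(N',x',y)$ contains $K\cdot(N,x,y)^\circ$ and $(N',y,z')$ contains $(N,y,z)^\circ\cdot K$. By \eqref{lower}, both have value greater than $t$, against the reduced case.
\end{proof}

\section{Cut methods}

A {\it cut weight} is a real function $g$ on one-way networks which is invariant under isomorphisms and such that $F\le F'$ implies $g(F)\le g(F')$. We associate with it the function
\[
\vartheta_g^N(x,y)=\min\{g(\partial S):S\mbox{ is a cut from $x$ to $y$ in $N$}\},
\]
and we call the method induced by $\vartheta_g$ a {\it cut method}. By \eqref{mincut}, the weights $|F|$ and $\max F$ give $\mathfrak{F}$ and $\mathfrak{S}$. The $\ell_p$ norms of the capacities give a family of cut weights joining these two.

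\begin{proposition}\label{cut-easy}
Every cut method is a quasi-transitive and bridge independent support method.
\end{proposition}

\begin{proof}
Condition (S1) is clear. If $N\le N'$, a cut $S'$ of $N'$ restricts to a cut $S$ of $N$ with $\partial S\le\partial S'$, which gives (S2). No arc entering $x$ or leaving $y$ belongs to $\partial S$, which gives (S3). If $P$ has at most one vertex in common with $N$, every cut $S$ of $N$ extends to $N+P$ with the same $\partial S$, by putting all of $P$ on one side. That gives (S4) and locality. Finally, a cut from $x$ to $z$ is a cut from $x$ to $y$ or from $y$ to $z$. So \eqref{GH} holds and Proposition \ref{known-qt} applies.
\end{proof}

\begin{proposition}\label{cut-hard}
A local support index satisfying the Gomory-Hu condition on every network induces a cut method.
\end{proposition}

\begin{proof}
Replacing the index $\vartheta$ by $\arctan\vartheta$, we may assume that it is bounded. Let $g(F)$ be the supremum of the values of the duels having a cut $S'$ from source to sink with $\partial S'$ isomorphic to a subnetwork of $F$. The duel $O$ is always among them, so $g$ is a cut weight, and clearly $\vartheta\le\vartheta_g$. Fix a duel $(N,x,y)$, with $N=(V,c)$ and value $t$. We have to find a cut $S$ from $x$ to $y$ with $g(\partial S)\le t$.

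If no duel has value greater than $t$, any cut will do. Otherwise fix a reduced duel $K$ with $\vartheta(K)>t$, and call its copies {\it links}. In a network $M$, write $u\to v$ if $u=v$ or $\vartheta^M(u,v)>t$, and $u\leftrightarrow v$ if $u\to v$ and $v\to u$. The relation $\to$ is transitive by \eqref{GH}, persists when $M$ is enlarged, and holds along every link. Call $M\ge N$ {\it admissible} if $x\not\to y$ in $M$. An admissible network remains admissible when we add
\begin{itemize}
\item[(a)] arcs or links ending at a vertex $v$ such that $v\to x$ and $v\not\to y$;
\item[(b)] arcs or links starting at a vertex $v$ such that $y\to v$ and $x\not\to v$.
\end{itemize}
Indeed, once the arcs entering $v$ are deleted, what remains of a link from $u$ to $v$ is attached at $u$. By (S3) and locality, the additions in (a) thus leave $\vartheta(v,y)$ unchanged. We still have $v\to x$ and $v\not\to y$, hence $x\not\to y$. The argument for (b) is dual.

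Take a maximal set of ordered pairs of distinct vertices of $V$ such that adding to $N$ a link for each pair gives an admissible network $M$. By (a) with $v=x$, by (b) with $v=y$ and by maximality, we have $u\to x$ and $y\to u$ for all $u\in V$. Let $S=\{v\in V:v\not\to y\}$, which is a cut from $x$ to $y$. For $v\in S$, (a) and maximality give $x\to v$. Therefore
\begin{equation}\label{sides}
v\leftrightarrow x\ \mbox{ for }v\in S,\qquad v\leftrightarrow y\ \mbox{ for }v\in V\setminus S.
\end{equation}

Let $F=\partial S$, computed in $N$. Consider any duel $(N',x',y')$ with a cut $S'$ such that $\partial S'$ is isomorphic to a subnetwork of $F$. Rename its vertices so that $\partial S'\le F$ and all the other vertices of $N'$ lie outside $M$. The tails of $\partial S'$ then belong to $S$ and its heads to $V\setminus S$. Add to $M$ each new vertex of $S'$, joining it to $x$ by links in both directions. Join the other new vertices to $y$ in the same way. By locality the network is still admissible. By \eqref{sides}, every vertex $v$ of $N'$ now satisfies $v\leftrightarrow x$ if $v\in S'$, and $v\leftrightarrow y$ otherwise.

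In an admissible network, $v\leftrightarrow x$ implies the hypothesis of (a) and $v\leftrightarrow y$ implies that of (b). Every positive arc of $N'$ not in $\partial S'$ ends in $S'$ or starts outside $S'$. So we can add all those arcs, one at a time, and reach an admissible network $M'\ge N'$. In $M'$ we have $x\to x'$ and $y'\to y$, hence $x'\not\to y'$. Thus $\vartheta^{N'}(x',y')\le t$, which proves $g(F)\le t$.
\end{proof}

\begin{theorem}\label{classification}
A revisable network method is a quasi-acyclic and bridge independent support method if and only if it is a cut method. In that case it is quasi-transitive.
\end{theorem}

\begin{proof}
Combine Lemma \ref{translate}\,(i) and (ii), Theorem \ref{gh} and Propositions \ref{cut-easy} and \ref{cut-hard}.
\end{proof}

Given a cut weight $g$, we write $w(m)=\vartheta_g(mE)$ for $m\in\mathbb{N}_0$. That is the weight of a single arc of capacity $m$, or of the empty network if $m=0$.

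\section{The flow and the Borda network methods}

To exploit agreement with the Borda method, we realize an arbitrary one-way network as a minimum cut between two teams which are level on wins in a balanced competition.

\begin{lemma}\label{gadget}
Let $F$ be a one-way network with $\max F<|F|=m$. Then there is a duel $(N,x,y)$, with $N=(V,c)$ balanced, such that:
\begin{itemize}
\item[(i)] $o(x)=o(y)$ and $\varphi_{xy}=\varphi_{yx}=m$;
\item[(ii)] there is a unique cut $T$ from $x$ to $y$ with $|\partial T|=m$, and $\partial T=F$;
\item[(iii)] $\max F<c(y,x)\le m$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $f$ be the capacity of $F$ and let $T$ and $H$ be its sets of tails and heads. For $u\in T$ and $v\in H$, let $d(u,v)=o^F(u)+i^F(v)-f(u,v)$ be the number of matches won by $u$ or lost by $v$. Choose $(x,y)\in T\times H$ maximizing it, and put $d=d(x,y)\le m$.

If $(u,v)$ has capacity $\max F$ and $(u',v')$ is another positive arc, then $d\ge d(u,v')>\max F$. If $u\in T\setminus\{x\}$ and $v$ is beaten by $x$, then $d\ge d(u,v)>o^F(u)$. Likewise $d>i^F(v)$ for all $v\in H\setminus\{y\}$.

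Let $k=d+f(x,y)$. Take a $k$-balanced network $N$ on $T\cup H$ in which $c=f$ on $T\times H$, the team $x$ wins all its matches within $T$, and $y$ loses all its matches within $H$. Then $c(y,x)=d$, which gives $(iii)$. Moreover
\[
o^N(x)-o^N(y)=\big(o^F(x)+k(|T|-1)\big)-\big(k|T|-i^F(y)\big)=0.
\]
Let $S$ be a cut from $x$ to $y$. A positive arc of $F$ missing from $\partial S$ starts at some $u\in T\setminus S$ or ends at some $v\in H\cap S$. For all such $u$ and $v$, the arcs $(x,u)$ and $(v,y)$ belong to $\partial S$ and have capacity $k$. Hence
\[
|\partial S|\ge m+\sum_{u\in T\setminus S}\big(k-o^F(u)\big)+\sum_{v\in H\cap S}\big(k-i^F(v)\big),
\]
which exceeds $m$ unless $S=T$. That proves $(ii)$ and $\varphi_{xy}=m$. Proposition \ref{known-bal} gives $\varphi_{yx}=m$.
\end{proof}

\begin{theorem}\label{borda}
The flow network method is the only quasi-acyclic and bridge independent support method which agrees with the Borda method on balanced networks.
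\end{theorem}

\begin{proof}
The method $\mathfrak{F}$ has those properties by Propositions \ref{known-bal} and \ref{cut-easy}. Consider any method having them. Given $(N,x,y)$, complete $N$ to a $k$-balanced network in which $y$ wins all its additional matches. For large $k$ we get $o(y)>o(x)$, so the method is revisable. By Theorem \ref{classification}, it is induced by some $\vartheta_g$. Networks with two vertices are balanced, so $w$ is strictly increasing. It is therefore enough to prove that $g(F)=w(|F|)$ for every one-way network $F$.

We first show that $g(F)\ge w(m)$ whenever $|F|=m$, by downward induction on $\max F$ with $m$ fixed. If $\max F=m$, equality holds by the definition of $w$. Otherwise take $(N,x,y)$ from Lemma \ref{gadget}. Since $o(x)=o(y)$,
\begin{equation}\label{tie}
\vartheta_g^N(x,y)=\vartheta_g^N(y,x).
\end{equation}
If $S$ is a cut from $y$ to $x$, then $|\partial S|\ge m$ and $\partial S$ contains the arc $(y,x)$. By $(iii)$, there is a one-way network $F'\le\partial S$ with $|F'|=m$ and $\max F'>\max F$. By induction, $g(\partial S)\ge w(m)$. Thus \eqref{tie} gives $g(F)\ge\vartheta_g^N(x,y)\ge w(m)$.

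Having that inequality for all $m$, we prove equality by the same induction. A cut $S$ from $y$ to $x$ with $|\partial S|=m$ has $\max\partial S>\max F$, so $g(\partial S)=w(m)$. By \eqref{tie}, some cut from $x$ to $y$ has weight at most $w(m)$. By $(ii)$ and the first part, every such cut other than $T$ has weight at least $w(m+1)$. Hence $g(F)=g(\partial T)\le w(m)$.
\end{proof}

The reference to the Borda method can be replaced by pool consistency and faithfulness.

\begin{theorem}\label{pool}
The flow network method is the only quasi-acyclic and bridge independent support method which is faithful and pool consistent.
\end{theorem}

\begin{proof}
The cuts of $A\oplus B$ are the unions of a cut of $A$ and a cut of $B$. So maximum flow values add under $\oplus$, and $\mathfrak{F}$ is pool consistent. It is obviously faithful.

Conversely, by Lemma \ref{translate}\,(ii) and (iii), an index of a method with those properties is local and has no maximum. By Theorem \ref{gh} and Proposition \ref{cut-hard}, the method is induced by some $\vartheta_g$. By Lemma \ref{translate}\,(iii), $w$ is strictly increasing. We prove $g(F)=w(m)$ by induction on $m=|F|$, the case $m=0$ being trivial.

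Let $(x,y)$ be a positive arc of $F$. Form a duel $A$ from $x$ to $y$ by adding to $F$ arcs of capacity $m+1$ from $x$ to the other tails and from the other heads to $y$. Every cut except the set of tails is crossed by one of those arcs. Thus
\begin{equation}\label{sandwich}
\min\{g(F),w(m+1)\}\le\vartheta_g(A)\le g(F).
\end{equation}
Remove one win of $x$ over $y$ and write $A=A'\oplus E$. The same bounds hold for $A'$, with $F$ replaced by a one-way network of total capacity $m-1$. By induction, $\vartheta_g(A')=w(m-1)$. Lemma \ref{translate}\,(iii) then gives $\vartheta_g(A)=w(m)$, and \eqref{sandwich} forces $g(F)=w(m)$.
\end{proof}

\section{The flow network method and the points methods}

We now drop bridge independence and prove the main result of the paper.

\begin{theorem}\label{main}
A support method is quasi-acyclic, faithful, pool consistent and continuous if and only if it is the flow network method or a points method $\mathfrak{P}_\lambda$ with $\lambda\in[0,1]$.
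\end{theorem}

By Proposition \ref{hearing}, the theorem has the following equivalent form.

\begin{corollary}\label{ordinal}
A network method is neutral, monotonic, adversarial, quasi-acyclic, faithful, pool consistent and continuous if and only if it is the flow network method or a points method.
\end{corollary}

The proof distinguishes whether or not a competition in which $y$ takes no part can help or harm $x$ against $y$. If it cannot, we return to Theorem \ref{pool}. If it can, we use such side competitions to bring two teams almost level, and quasi-acyclicity then determines the index. We begin with a normalization, obtained by the classical argument of H\"older for Archimedean ordered groups.

\begin{lemma}\label{additive}
A faithful, pool consistent and continuous support method is induced by a support index $\vartheta$ such that, for all duels $A,B$ and all positive integers $m$,
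\begin{equation}\label{add}
\vartheta(A\oplus B)=\vartheta(A)+\vartheta(B),\qquad\vartheta(mA)=m\vartheta(A),\qquad\vartheta(E)=1.
\end{equation}
\end{lemma}

\begin{proof}
Let $\vartheta_0$ induce the method. We use Lemma \ref{translate}\,(iii) and (iv) throughout. Since $\vartheta_0(E)>\vartheta_0(O)$, for every $A$ there is a least $j(A)\in\mathbb{N}_0$ with $\vartheta_0(j(A)E)\ge\vartheta_0(A)$. We have $j(kE)=k$ and
\[
j(A)+j(B)-1\le j(A\oplus B)\le j(A)+j(B).
\]
By subadditivity, $\vartheta(A)=\lim_k j(A^{\oplus k})/k$ exists. It is nonnegative and additive, $\vartheta(E)=1$, and $\vartheta_0(A)\ge\vartheta_0(B)$ implies $\vartheta(A)\ge\vartheta(B)$.

Let $a\ge0$ and $k\ge1$ be integers. If $a/k<\vartheta(A)$, then $\vartheta_0(aE)<\vartheta_0(A^{\oplus k})$, and continuity gives $ma\le k\vartheta(mA)$ for all large $m$. If $a/k>\vartheta(A)$, the opposite inequalities hold. Hence $\vartheta(mA)/m\to\vartheta(A)$ for every $A$. Applying that to both $lA$ and $A$ gives $\vartheta(lA)=\lim_m\vartheta(mlA)/m=l\vartheta(A)$.

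Finally, if $\vartheta_0(A)>\vartheta_0(B)$, then $\vartheta_0(mA)>\vartheta_0(mB\oplus E)$ for some $m$, so $m\vartheta(A)\ge m\vartheta(B)+1$. Thus $\vartheta$ and $\vartheta_0$ order the duels in the same way, and $\vartheta$ is a support index inducing the same method.
\end{proof}

In the next three lemmas, $\vartheta$ is a support index which satisfies \eqref{add} and induces a quasi-acyclic method. We extend it to nonnegative rational capacities by $\vartheta(A)=\vartheta(mA)/m$, where $m$ clears the denominators. Conditions (S1)--(S4), \eqref{add} and quasi-acyclicity are preserved.

For a vertex $x$ of $N$, add to $N$ an isolated vertex $z$ and define
\[
\alpha^N(x)=\vartheta(x,z),\qquad\beta^N(x)=\vartheta(z,x),\qquad r^N(x)=\alpha^N(x)-\beta^N(x).
\]
Both $\alpha$ and $\beta$ are nonnegative and nondecreasing in $N$, and duality exchanges them. The number $\alpha^N(x)$ does not depend on the losses of $x$ and vanishes if $x$ has no wins. The dual statements hold for $\beta$. By \eqref{add}, if $P$ is attached to $N$ at $x$, then
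\begin{equation}\label{attach}
\vartheta^{N+P}(x,y)=\vartheta^N(x,y)+\alpha^P(x),\qquad\vartheta^{N+P}(y,x)=\vartheta^N(y,x)+\beta^P(x).
\end{equation}
In particular, $\alpha(x)$ and $\beta(x)$ are additive over networks which meet only in $x$. Put $\lambda=\alpha^{E_{xy}}(x)$ and $\mu=\beta^{E_{xy}}(y)$. Keeping only the arcs which leave, or enter, a vertex $x$, we get
\begin{equation}\label{stars}
\alpha^N(x)\ge\lambda o^N(x),\qquad\beta^N(x)\ge\mu i^N(x).
\end{equation}

\begin{lemma}\label{score}
If $x\succ_N y$, then $r^N(x)\ge r^N(y)$.
\end{lemma}

\begin{proof}
Consider the sum of $N$ and a disjoint copy $\bar N$. By (S4), the verdicts within each copy are those of $N$. By \eqref{attach}, $\vartheta(u,\bar v)=\alpha^N(u)+\beta^N(v)$, so $u\succ\bar v$ exactly when $r^N(u)>r^N(v)$. If $r^N(y)>r^N(x)$, we get the cycle $x\succ y\succ\bar x\succ\bar y\succ x$.
\end{proof}

\begin{lemma}\label{split}
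Assume that $\alpha$ or $\beta$ is not identically zero. Let $A=(N,x,y)$ be reduced, and let $P$ and $Q$ be disjoint networks attached to $N$ at $x$ and $y$, respectively. Then
\[
\vartheta(A)=\alpha^{N+Q}(x)+\beta^{N+P}(y).
\]
In particular, $\vartheta(A)=\alpha^N(x)+\beta^N(y)$ and $\lambda+\mu=1$.
\end{lemma}

\begin{proof}
Let $\sigma=\alpha^{N+Q}(x)+\beta^{N+P}(y)$ and $\delta=r^Q(y)-r^P(x)$. Since $A$ is reduced, \eqref{attach} shows that in $N+P+Q$
\[
\vartheta(x,y)-\vartheta(y,x)=\vartheta(A)-\delta,\qquad r(x)-r(y)=\sigma-\delta.
\]
By Lemma \ref{score},
\begin{equation}\label{delta}
\delta>\vartheta(A)\mbox{ implies }\sigma\le\delta,\qquad\delta<\vartheta(A)\mbox{ implies }\sigma\ge\delta.
\end{equation}
By duality we may assume that $\alpha$ is not identically zero. Then some network has a vertex $v$ with no losses and $r(v)=\alpha(v)>0$. Its rational multiples give values of $r(v)$ which are dense in $(0,\infty)$. Attaching such networks to $P$ at $x$ or to $Q$ at $y$, we can bring $\delta$ arbitrarily close to $\vartheta(A)$ from above without decreasing $\sigma$. So, for all $P$ and $Q$,
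\begin{equation}\label{upper}
\alpha^{N+Q}(x)+\beta^{N+P}(y)\le\vartheta(A).
\end{equation}
It remains to prove that $\alpha^N(x)+\beta^N(y)\ge\vartheta(A)$, and for this we may assume $\vartheta(A)>0$.

\medskip

Assume first that $\beta$ is not identically zero either, and let $\varepsilon>0$. Choose $Q$ and $P$ such that $r^Q(y)$ and $-r^P(x)$ lie in $(\vartheta(A)-\varepsilon,\vartheta(A))$. Using \eqref{delta} with only one of them attached at a time,
\[
\alpha^{N+Q}(x)+\beta^N(y)>\vartheta(A)-\varepsilon,\qquad\alpha^N(x)+\beta^{N+P}(y)>\vartheta(A)-\varepsilon.
\]
Adding these and subtracting \eqref{upper} gives $\alpha^N(x)+\beta^N(y)>\vartheta(A)-2\varepsilon$, as required.

\medskip

Assume next that $\beta$ is identically zero, so that $r=\alpha$. For a vertex $v$ of a network $R$ and a rational $t\ge0$, put $h(t,R,v)=\alpha^{tE_{zv}+R}(z)$, where $z$ is a new vertex. Take any reduced duel $A=(N,x,y)$ and any $Q$ attached at $y$, and let $q=\alpha^Q(y)$. In $N+Q+tE_{yx}$ we have
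\[
\vartheta(x,y)=\vartheta(A),\quad\vartheta(y,x)=q+t,\quad r(x)=\alpha^{N+Q}(x),\quad r(y)=q+h(t,N-y,x).
\]
By Lemma \ref{score},
\begin{equation}\label{back}
\begin{array}{ll}
\alpha^{N+Q}(x)\ge q+h(t,N-y,x)&\mbox{if }q+t<\vartheta(A),\\[1mm]
\alpha^{N+Q}(x)\le q+h(t,N-y,x)&\mbox{if }q+t>\vartheta(A).
\end{array}
\end{equation}
For $A=sE$ we have $h(t,N-y,x)=\lambda t$. If $s>q$, letting $t$ tend to $s-q$ from both sides yields
\begin{equation}\label{onearc}
h(s,Q,y)=q+\lambda(s-q)\qquad\mbox{whenever }s>q=\alpha^Q(y).
\end{equation}
By \eqref{upper} with $A=E$, we have $\lambda\le1$. We show that $\lambda=1$.

Suppose that $0<\lambda<1$ and take $A=E\cdot E$. Then $\vartheta(A)=1$, for otherwise a directed triangle with unit capacities would have a strict cycle. Choose $Q$ with $0<q<1-\lambda$. Two applications of \eqref{onearc} give
\[
\alpha^{N+Q}(x)=1-(1-\lambda)^2(1-q).
\]
On the other hand $\alpha^{N-y}(x)=\lambda<1-q$, so $h(t,N-y,x)=\lambda+\lambda(t-\lambda)$ for $t$ near $1-q$. Letting $t$ tend to $1-q$ from both sides in \eqref{back} gives
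\[
\alpha^{N+Q}(x)=1-(1-\lambda)(1-q-\lambda).
\]
The two expressions agree only if $\lambda q=0$, a contradiction.

Suppose that $\lambda=0$. By \eqref{onearc} and \eqref{back}, with $Q$ a single vertex and $t$ large,
\begin{equation}\label{remove}
\alpha^N(x)\le\alpha^{N-y}(x)\quad\mbox{for every reduced duel }(N,x,y).
\end{equation}
Among the pairs $(R,v)$ with $\alpha^R(v)>0$, call {\it critical} those with the fewest positive arcs. In a critical pair $v$ has a win and no losses, and by \eqref{remove} every team beaten by $v$ has a win. Let $u$ be beaten by $v$. For large $t$ we have $u\succ v$ in $R+tE_{uv}$, so there $\alpha(u)\ge\alpha(v)>0$ by Lemma \ref{score}. Deleting $(v,u)$ does not change $\alpha(u)$. Thus, replacing the arc $(v,u)$ by an arc $(u,v)$ of large capacity produces a critical pair with distinguished vertex $u$. In particular, $u$ lost only to $v$ in $R$.

Take now a critical pair $(R,v_0)$ and a path $v_0v_1\cdots v_l$ of positive arcs which cannot be extended. We have $l\ge1$. Replacing its arcs one after another as above, we see that each $v_j$ with $j\ge1$ lost only to $v_{j-1}$ in $R$. So $v_l$ beat no team on the path and, as the path cannot be extended, it has no wins at all. But in the critical pair obtained after $l-1$ replacements, $v_l$ is beaten by the distinguished vertex $v_{l-1}$ and hence has a win, a contradiction.

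Therefore $\lambda=1$. For any reduced $A=(N,x,y)$, \eqref{back} and \eqref{stars} now give $\alpha^N(x)\ge h(t,N-y,x)\ge t$ for all rational $t$ with $0\le t<\vartheta(A)$. That completes the proof.
\end{proof}

\begin{lemma}\label{points}
If $\alpha$ or $\beta$ is not identically zero, then $\vartheta^N(x,y)=\lambda o^N(x)+\mu i^N(y)$ for every duel $(N,x,y)$.
\end{lemma}

\begin{proof}
Since $\lambda+\mu=1$, by duality we may assume $\lambda>0$. Call a positive arc $(u,v)$ {\it inner} if $v$ is an endpoint of some other positive arc. We prove by induction on the number of inner arcs of $N$ that equality holds in \eqref{stars} at every vertex. The formula for $\vartheta^N$ then follows from Lemma \ref{split}, because reducing a duel $(N,x,y)$ creates no inner arc and preserves $o(x)$ and $i(y)$.

Let $(x,y)$ be an inner arc of $N$. For positive rationals $a,b$ and new vertices $x',y'$, let $M=N+aE_{xx'}+bE_{yy'}$. It has the same inner arcs as $N$, so the inductive hypothesis applies to $M$ with $(x,y)$ deleted. That deletion lowers $\vartheta(x,y)$ by exactly $c(x,y)$, by \eqref{add}, and does not affect $\vartheta(y,x)$, $\alpha(y)$ or $\beta(x)$. As $\lambda+\mu=1$, we get
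\[
\vartheta^M(x,y)=\lambda(o^N(x)+a)+\mu i^N(y),\qquad
\vartheta^M(y,x)=\alpha^M(y)+\beta^M(x)=\lambda(o^N(y)+b)+\mu i^N(x).
\]
Given $\varepsilon>0$, choose $a$ and $b$ so that $0<\vartheta^M(y,x)-\vartheta^M(x,y)<\varepsilon$. By Lemma \ref{score}, $r^M(y)\ge r^M(x)$. Hence
\[
\alpha^N(x)+\lambda a+\beta^N(y)\le\alpha^M(x)+\beta^M(y)\le\alpha^M(y)+\beta^M(x)<\lambda(o^N(x)+a)+\mu i^N(y)+\varepsilon.
\]
Together with \eqref{stars}, that gives $\alpha^N(x)=\lambda o^N(x)$ and $\beta^N(y)=\mu i^N(y)$.

The remaining cases need no induction, and they include the base step. If no inner arc leaves $x$, then deleting the arcs entering $x$ makes the component of $x$ a star, so $\alpha^N(x)=\lambda o^N(x)$. If no inner arc enters $y$, then either $y$ has no losses and $\beta^N(y)=0$, or $N=sE_{xy}+(N-y)$ for some $x$ and $s$. In the latter case Lemma \ref{split}, with $A=sE$ and $P=N-y$, gives $\beta^N(y)=s-\lambda s=\mu i^N(y)$.
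\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The methods $\mathfrak{F}$ and $\mathfrak{P}_\lambda$ are quasi-transitive and are induced by support indices satisfying \eqref{add}. So they have all the stated properties.

Conversely, take a support method with those properties and its index $\vartheta$ from Lemma \ref{additive}. If $\alpha$ or $\beta$ is not identically zero, the method is $\mathfrak{P}_\lambda$ by Lemmas \ref{split} and \ref{points}. Otherwise $\vartheta$ is weakly local by \eqref{attach}, and it satisfies \eqref{GH} by Theorem \ref{gh}.

We show that in this case $\vartheta$ is local. Let $P$ be attached to $N$ at $v\notin\{x,y\}$ and suppose that $\vartheta^{N+P}(x,y)>t=\vartheta^N(x,y)$. Let $M=N+mE_{vx}+mE_{yv}$, with $m>t$. By \eqref{GH}, both $\vartheta(x,v)$ and $\vartheta(v,y)$ exceed $t$ in $M+P$. By weak locality they exceed $t$ in $M$, and \eqref{GH} gives $\vartheta^M(x,y)>t$, against (S3). Thus the method is bridge independent, and it is $\mathfrak{F}$ by Theorem \ref{pool}.
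\end{proof}

Bubboloni and Gori (2018) observe that the flow relation need not be transitive. By Theorem \ref{main}, under its hypotheses transitivity can be obtained only by returning to a points table.

\section{The Schulze network method}

A network method satisfies the {\it Smith condition} if the following holds on every balanced network $N$. Whenever $W\subseteq V$ is such that $c(u,v)>c(v,u)$ for all $u\in W$ and $v\in V\setminus W$, we have $u\succ_N v$ for all such $u$ and $v$. The next result is the counterpart of Theorem \ref{borda}.

\begin{theorem}\label{smith}
The Schulze network method is the only quasi-acyclic and bridge independent support method which is continuous and satisfies the Smith condition.
\end{theorem}

\begin{proof}
The method $\mathfrak{S}$ is a cut method. It is continuous because $s^{mN+N'}_{xy}$ differs from $ms^N_{xy}$ by at most $|N'|$. If $N$ is $k$-balanced and $W,u,v$ are as above, then $s_{uv}\ge c(u,v)>k/2>\max\partial(V\setminus W)\ge s_{vu}$.

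Consider any method with those properties. The completion used in the proof of Theorem \ref{borda}, with $W=\{y\}$, shows that it is revisable. So it is induced by some $\vartheta_g$. The Smith condition on two vertices shows that $w$ is strictly increasing.

Let $F$ be a one-way network with $\max F=j\ge1$, set of tails $T$ and set of heads $H$. Pick $y\in T$ and $x\in H$. Take a $(2j+1)$-balanced network on $T\cup H$ in which $c=j$ on $T\times H$, the team $y$ wins all its matches within $T$, and $x$ loses all its matches within $H$. Every cut from $y$ to $x$ other than $T$ is crossed by an arc of capacity $2j+1$. The network $G=\partial((T\cup H)\setminus\{y\})$ consists of $|H|$ arcs of capacity $j+1$ entering $y$. The Smith condition with $W=H$ gives
\[
\min\{g(F),w(2j+1)\}\le\vartheta_g(y,x)<\vartheta_g(x,y)\le g(G).
\]
If $F$ has a single head, then $g(G)=w(j+1)\le w(2j+1)$, so $g(F)<w(j+1)$. In general, that case applies to $G$ and gives $g(G)<w(j+2)\le w(2j+1)$. Hence $g(F)<w(\max F+2)$, an inequality which also holds for empty $F$.

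By \eqref{mincut}, every duel $A=(N,x,y)$ with $s^N_{xy}=s$ thus satisfies $w(s)\le\vartheta_g(A)<w(s+2)$. If $\vartheta_g(A)>w(s)$, then Lemma \ref{translate}\,(iv) with $B=sE$ and $C=2E$ gives $\vartheta_g(mA)>w(ms+2)$ for large $m$, against the upper bound for $mA$. So $\vartheta_g(A)=w(s)$ and the method is $\mathfrak{S}$.
\end{proof}

\section{Independence of the properties}\label{sec-indep}

We finally show that no assumption can be dropped from Theorems \ref{borda} and \ref{main}.

The least squares method ranks the teams of each connected component by a minimizer $\rho$ of $\sum c(u,v)(\rho_u-\rho_v-1)^2$. Declare teams in different components tied. That method is quasi-acyclic and faithful, and its normal equations show that it agrees with the Borda method on balanced networks. It is bridge independent because the minimization splits at a common vertex. The minimum under the constraint $\rho_x-\rho_y=\delta$ is a convex polynomial of degree at most two in $\delta$, and the sign of its derivative at $0$ decides between $x$ and $y$. That polynomial adds under $\oplus$ and scales with the capacities, so the method is pool consistent and continuous. It is not a points method, since those are not bridge independent. On $2E_{xz}+E_{zx}+2E_{zy}+5E_{yz}$ it gives $\rho_x-\rho_y=\frac13-\frac37<0$, whereas $\varphi_{xy}=2$ and $\varphi_{yx}=1$. So it is not $\mathfrak{F}$, and the only assumption it fails is that of being a support method.

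The support index $c(x,y)+\sum_{z\ne x,y}\min\{c(x,z),c(z,y)\}$ counts chains of length at most two. It is local and satisfies \eqref{add}. On a balanced network the difference between its values at $(x,y)$ and $(y,x)$ is $o(x)-o(y)$. It produces a strict cycle on a directed cycle of four arcs with unit capacities, so it fails only quasi-acyclicity in both theorems.

In Theorem \ref{borda}, the Borda method fails only bridge independence and $\mathfrak{S}$ fails only agreement with the Borda method. In Theorem \ref{main}, the method which ties all the teams fails only faithfulness and $\mathfrak{S}$ fails only pool consistency. Lastly, the support index $o(x)+i(y)+\varphi_{xy}/(1+\varphi_{xy})$ induces the Copeland method with ties broken by $\mathfrak{F}$, which is quasi-acyclic, faithful and pool consistent. It is not continuous: for $N=E_{xy}+2E_{yz}$ it gives $x\succ_N y$, but $y\succ_{mN+E_{yx}}x$ for every $m$.

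\vspace{8mm}
\noindent {\Large{\bf References}}
\vspace{2mm}

\noindent Belkin, A.R., Gvozdik, A.A., 1989. The flow model for ranking objects. In: Problems of Cybernetics, Decision Making and Analysis of Expert Information, Moscow, 109-117 (in Russian).
\vspace{2mm}

\noindent Bouyssou, D., 1992. Ranking methods based on valued preference relations: A characterization of the net flow method. European Journal of Operational Research 60, 61-67.
\vspace{2mm}

\noindent Bubboloni, D., Gori, M., 2018. The flow network method. Social Choice and Welfare 51, 621-656. arXiv:1606.03898.
\vspace{2mm}

\noindent Bubboloni, D., Gori, M., 2022. A generalization to networks of Young's characterization of the Borda rule. arXiv:2211.06626.
\vspace{2mm}

\noindent Carlsson, G., M\'emoli, F., Ribeiro, A., Segarra, S., 2013. Axiomatic construction of hierarchical clustering in asymmetric networks. arXiv:1301.7724.
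\vspace{2mm}

\noindent Ding, Y., Holliday, W.H., Pacuit, E., 2022. An axiomatic characterization of Split Cycle. arXiv:2210.12503.
\vspace{2mm}

\noindent Gomory, R.E., Hu, T.C., 1961. Multi-terminal network flows. Journal of the Society for Industrial and Applied Mathematics 9, 551-570.
\vspace{2mm}

\noindent Gonz\'alez-D\'iaz, J., Hendrickx, R., Lohmann, E., 2014. Paired comparisons analysis: an axiomatic approach to ranking methods. Social Choice and Welfare 42, 139-169.
\vspace{2mm}

\noindent Gvozdik, A.A., 1987. Flow interpretation of the tournament model for ranking. Abstracts of the VI-th Moscow Conference of young scientists on cybernetics and computing, p. 56 (in Russian).
\vspace{2mm}

\noindent Holliday, W.H., Kelley, M., 2021. Escaping Arrow's theorem: the Advantage-Standard model. arXiv:2108.01134.
\vspace{2mm}

\noindent Schulze, M., 2011. A new monotonic, clone-independent, reversal symmetric, and Condorcet-consistent single-winner election method. Social Choice and Welfare 36, 267-303.
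\vspace{2mm}

\noindent Slutzki, G., Volij, O., 2005. Ranking participants in generalized tournaments. International Journal of Game Theory 33, 255-270.
\vspace{2mm}

\noindent Smith, J.H., 1973. Aggregation of preferences with variable electorate. Econometrica 41, 1027-1041.
\vspace{2mm}

\noindent van den Brink, R., Gilles, R.P., 2009. The outflow ranking method for weighted directed graphs. European Journal of Operational Research 193, 484-491.
\vspace{2mm}

\noindent Young, H.P., 1975. Social choice scoring functions. SIAM Journal on Applied Mathematics 28, 824-838.

\end{document}
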